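\documentclass{amsart}
\usepackage{amsmath,amssymb,enumerate}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{known}{Theorem}
\renewcommand{\theknown}{\Alph{known}}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\eps}{\epsilon}

\begin{document}

\title[Consistency of $k$-means for dependent observations]{On Necessary and Sufficient Conditions for the Consistency of $k$-Means with Dependent Observations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Necessary and sufficient conditions are given for the consistency of $k$-means clustering, $k\ge2$, with no moment assumed in advance. For independent, and more generally $\phi$-mixing, observations the sample centres are consistent almost surely if and only if the variance is finite, and in probability if and only if $t^2P(|X|>t)\to0$. Under $\beta$-mixing the answer depends on the mixing rate, and the exact condition is found for every rate. For regularly varying tails of order exactly $t^{-2}$ the limit law of the centres is obtained: a random number of them move to the scale $\sqrt n$, where they cluster a Poisson process, and the others solve the population problem with fewer clusters.
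\end{abstract}

\maketitle

\section{Introduction}

This article has two aims. The first is to determine exactly which distributions are clustered consistently by $k$-means, and how the answer changes when the observations are dependent. The second is to describe the sample centres at the point where consistency is lost.

Hartigan \cite{H} studied the split of a univariate sample which maximizes the between-group sum of squares, and developed its limit theory under a fourth moment. Pollard \cite{P81,P82a} proved strong consistency and asymptotic normality of $k$-means in $\R^d$ under a second moment. His consistency theorem has been carried over to ergodic data and to more general spaces, with the same moment \cite{P82b,CM,J}. Bharath, Pozdnyakov and Dey \cite{BPD} recast Hartigan's problem as the search for a zero of a cross-over function, and Bharath \cite{B} proposed a version for $\beta$-mixing sequences, built from sums truncated at a variable level. That paper is our starting point. Its estimator inspects every level of truncation, including levels exceeded by very few observations. This raises the question of how the tail and the dependence together govern the criterion at such levels.

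The closest earlier work is that of Blanchard, Jaffe and Zhivotovskiy \cite{BJZ}, on independent data. They pointed out that the population problem makes sense under a first moment. They showed, using Pareto tails of index two, that the sample centres can diverge even when the population solution is unique. They traced the failure to clusters made of a few outlying points, and recovered forms of consistency by forcing the clusters to be balanced. Our necessity arguments use their mechanism. To our knowledge, exact conditions for dependent data and the limit law at the boundary have not been available.

For every $\phi$-mixing sequence, with no rate required, we prove the converse of Pollard's theorem: infinite variance makes the centres unbounded with probability one. Consistency in probability has a different threshold, and this threshold is sensitive to dependence. For a given marginal law the exact conditions are as follows.
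\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|l|}
\hline
Consistency in probability holds for & if and only if\\ \hline
a given $\phi$-mixing sequence & $t^2P(|X|>t)\to0$\\
all geometrically $\beta$-mixing sequences & $E[|X|^2;\,t<|X|\le t\log t]\to0$\\
all sequences with $\beta_m=o(m^{-r})$ & $E[|X|^2;\,t<|X|\le t^2]\to0$\\
all $\beta$-mixing sequences & $E|X|^2<\infty$\\ \hline
\end{tabular}
\end{center}
The third line covers the setting of \cite{B}, and the condition is the same for every $r>0$. The last three lines come from one theorem, valid for an arbitrary rate. It does for $k$-means what the optimal condition of Doukhan, Massart and Rio \cite{DMR} does for the central limit theorem. Dependence can also help: every law satisfying the first condition is the marginal of some $\beta$-mixing sequence whose centres converge almost surely.

Section \ref{prelim} defines the criterion, for a general power of the distance, and section \ref{assumptions} lists the assumptions. In section \ref{remarks} we explain why we work with the maximizer of the criterion: the estimator of \cite{B} is inconsistent under every power tail. Section \ref{prep} contains the lemmas. Section \ref{asymptotics} contains the main results, namely the exact conditions, the limit law at the boundary, and the fact that a regular split point of independent data is asymptotically normal whenever it is consistent. Section \ref{examples} gives examples.

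\section{Preliminaries}\label{prelim}

Let $(S,\rho)$ be a metric space with an origin $o$, write $|x|=\rho(x,o)$, and fix $p\ge1$. The case $p=2$ is $k$-means and the case $p=1$ is $k$-medians. For a nonempty finite set $C\subset S$ put
\[
h_C(x)=|x|^p-\rho(x,C)^p .
\]
If $|c|\le R$ for all $c\in C$, the mean value theorem gives
\begin{equation}\label{envelope}
h_C(x)\le pR|x|^{p-1},\qquad |h_C(x)|\le pR(|x|+R)^{p-1}.
\end{equation}
Subtracting the distortion from $|x|^p$ thus saves one moment, as in \cite{S,BJZ}.

\begin{definition}
For a probability measure $\nu$ with $\int|x|^{p-1}d\nu<\infty$, the \emph{gain} of $C$ is $B(C,\nu)=\int h_C\,d\nu$. We write $B_k(\nu)$ for its supremum over sets of at most $k$ points, and $\CC_k(\nu)$ for the family of sets attaining the supremum.
\end{definition}

Taking $C=\{o\}$ shows that $B_k(\nu)\ge0$. For a centred law on $\R$ and $p=k=2$, $B_k$ is the supremum of Hartigan's split function.

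Let $X_1,\dots,X_n$ have common law $\mu$ and empirical measure $\mu_n$. The \emph{sample centres} are any measurable choice $C_n\in\CC_k(\mu_n)$. Equivalently, $C_n$ minimizes $\sum_{i\le n}\rho(X_i,C)^p$. Put $R_n=\max_{c\in C_n}|c|$.

\begin{definition}
The sample centres are \emph{weakly} (\emph{strongly}) \emph{consistent} if $\int|x|^{p-1}d\mu<\infty$, the family $\CC_k(\mu)$ is nonempty and compact in the Hausdorff metric, and the distance from $C_n$ to $\CC_k(\mu)$ in that metric tends to zero in probability (almost surely).
\end{definition}

When the population solution is unique this is the usual notion. Weak consistency implies that $R_n$ is bounded in probability, and strong consistency implies that it is bounded almost surely.

When $S=\R$ and $p=k=2$, let $F$ be the distribution function of $\mu$ and $\bar F=1-F$. The \emph{cross-over function} of \cite{B} is
\[
T(t)=\frac1{F(t)}\int_{x\le t}x\,dF+\frac1{\bar F(t)}\int_{x>t}x\,dF-2t,\qquad 0<F(t)<1,
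\]
and $T_n$ is the same expression formed from the empirical distribution function $F_n$. Optimal centres are the means of their cells. Hence the midpoint $\hat t_n$ of the two sample centres, which is Hartigan's split point, satisfies $T_n(\hat t_n)=0$.

\section{Assumptions}\label{assumptions}

We assume the following throughout.
\begin{description}
\item[$A1$] $S$ is a separable Hilbert space, or a metric space whose closed balls are compact.
\item[$A2$] $k\ge2$, and the support of $\mu$ has at least $k$ points.
\item[$A3$] $\mathbf X=\{X_i\}_{i\in\mathbb Z}$ is strictly stationary and ergodic, with marginal law $\mu$.
\end{description}
Under $A1$ the sample centres exist, since a sample has finitely many partitions and each group has a best centre.

Let $\FF_i=\sigma(X_j,\ j\le i)$. With $A$ ranging over $\FF_0$ and $A'$ over $\sigma(X_j,\ j\ge m)$, the mixing coefficients are
\begin{gather*}
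\alpha_m=\sup|P(A\cap A')-P(A)P(A')|,\qquad \beta_m=E\sup|P(A'|\FF_0)-P(A')|,\\
\phi_m=\sup|P(A'|A)-P(A')| .
\end{gather*}
They satisfy $\alpha_m\le\beta_m\le\phi_m$. If $\alpha_m\to0$, the sequence is ergodic and has a trivial tail $\sigma$-field; see \cite{Br}.

Write $\xi_i=|X_i|^p$, $\xi=\xi_0$, $G(t)=P(\xi>t)$ and $G_n(t)=n^{-1}\sum_{i\le n}\I_{\xi_i>t}$. A \emph{rate} is a nonincreasing sequence $b=(b_m)_{m\ge1}$ with limit zero. Its \emph{block length} is
\[
\ell_n=\min\{\ell\ge1:\ nb_\ell\le\ell\}.
\]
Since $b_m\to0$, we have $\ell_n=o(n)$. The following three conditions appear in our results; none of them is a standing assumption.
\begin{description}
\item[$(V)$] $E\xi<\infty$.
\item[$(M_b)$] $E[\xi;\ n/(2\ell_n)<\xi\le n]\to0$ as $n\to\infty$.
\item[$(F)$] $tG(t)\to0$ as $t\to\infty$.
\end{description}
Each implies the next. For the second implication, note that
\[
nG(n)\le\sum_{j\ge1}2^{1-j}E[\xi;\ 2^{j-1}n<\xi\le2^jn].
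\]
Condition $(F)$ is Feller's condition for the weak law of large numbers, applied to $\xi$.

\section{Some remarks on the zeros of $T_n$}\label{remarks}

The estimator of \cite{B} is the last crossing $t_n=\sup\{t:T_n(t)\ge0\}$. It need not coincide with $\hat t_n$, and it requires far lighter tails.

\begin{proposition}\label{last}
Let the $X_i$ be independent and real, with a finite mean and a continuous $F$ such that $\bar F>0$ everywhere. Suppose $T$ is positive to the left of a point $t_0$ and negative to its right.
\begin{enumerate}[(i)]
\item If $t_n\to t_0$ in probability, then $\bar F(\lambda t)/\bar F(t)\to0$ as $t\to\infty$, for every $\lambda>2$.
\item If $\bar F(\lambda t)/\bar F(t)\to0$ for some $\lambda\in(1,2)$, then $t_n\to t_0$ in probability.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Suppose $\bar F(\lambda t)\ge c\bar F(t)$ along a sequence $t\to\infty$, where $c>0$, and take $n=\lfloor1/\bar F(t)\rfloor$. With probability $n\bar F(\lambda t)F(t)^{n-1}\ge c/e-o(1)$, exactly one observation exceeds $t$ and it also exceeds $\lambda t$. On this event
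\[
T_n(t)\ge(\lambda-2)t-\frac1{n-1}\sum_{i\le n}|X_i| .
\]
So $P(t_n\ge t)\ge c/e-o(1)$.

(ii) Since $T_n\to T$ locally uniformly, it is enough to exclude crossings above a large fixed level. Fix $K$ and choose $u_n$ with $\bar F(u_n)=K/n$. Then $P(\max_{i\le n}X_i>\lambda u_n)\le n\bar F(\lambda u_n)\to0$. The ratio $\bar F_n(t)/\bar F(t)$ is a nonnegative martingale in $t$ with mean one, and its variance at $u_n$ is at most $1/K$. By Doob's inequalities, with probability at least $1-5/K$ it is at most $K$ for all $t$ and at least $1/2$ for $t\le u_n$. Suppose this happens and $\max_{i\le n}X_i\le\lambda u_n$. For $t\ge u_n$ the sample mean above $t$ is at most $\lambda t$. For $0<t\le u_n$ it is at most
\[
\lambda t+\frac{2K}{\bar F(t)}\int_{\lambda t}^\infty\bar F
\le\lambda t+2Kt\sum_{j\ge1}\lambda^{j+1}\frac{\bar F(\lambda^jt)}{\bar F(t)},
\]
which is $(\lambda+o(1))t$ as $t\to\infty$. The sample mean below $t$ is at most the overall sample mean. Hence $T_n<0$ above a fixed level with probability at least $1-5/K-o(1)$.
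\end{proof}

For the Pareto law $\bar F(t)=t^{-3}$, $t\ge1$, one finds
\[
T(t)=\frac{t(2+2t-t^2)}{2(t^2+t+1)},
\]
with the single simple zero $1+\sqrt3$. After standardization this law satisfies all the assumptions of \cite{B}, yet $t_n$ is inconsistent. Theorems 4 and 5 of \cite{B} therefore need a further tail condition, or a restriction of the search to a compact interval. We use no result of \cite{B} below.

\section{Preparatory results}\label{prep}

We begin with two results from the literature.

\begin{known}[Ranga Rao \cite{RR}]\label{RR}
Let $\nu_n\to\mu$ weakly on a separable metric space. Let $\mathcal H$ be a family of functions, equicontinuous at each point and bounded in absolute value by a continuous $g$ with $\int g\,d\nu_n\to\int g\,d\mu<\infty$. Then $\sup_{h\in\mathcal H}|\int h\,d\nu_n-\int h\,d\mu|\to0$.
\end{known}

\begin{known}[Ibragimov \cite{I62}]\label{Ib}
If $U$ and $U'$ are square integrable and measurable with respect to $\FF_0$ and $\sigma(X_j,\ j\ge m)$ respectively, then $|\mathrm{Corr}(U,U')|\le2\phi_m^{1/2}$.
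\end{known}

Suppose $\nu_n\to\mu$ weakly and $\int|x|^{p-1}d\nu_n\to\int|x|^{p-1}d\mu<\infty$. Then \eqref{envelope} and Theorem \ref{RR} give
\begin{equation}\label{ULLN}
\sup_{C\subset\{|x|\le R\}}|B(C,\nu_n)-B(C,\mu)|\to0\qquad\text{for every }R.
\end{equation}
By the ergodic theorem this applies almost surely to $\nu_n=\mu_n$ whenever $E|X_0|^{p-1}<\infty$. So only distant centres need attention. They are controlled by
\[
\tau(\nu,u)=\sup_{t\ge u}\ t\,\nu(|x|^p>t).
\]

\begin{lemma}\label{far}
For $r>0$ and $c\in S$,
\[
\int_{|x|>r}|x|^{p-1}d\nu\le\frac pr\,\tau(\nu,r^p),\qquad
\int(h_{\{c\}})_+\,d\nu\le2p^2\,\tau\big(\nu,(|c|/2)^p\big).
\]
In particular $B_k(\nu)\le2kp^2\tau(\nu,0)$.
\end{lemma}

\begin{proof}
The first integral equals $r^{p-1}\nu(|x|>r)+(p-1)\int_r^\infty t^{p-2}\nu(|x|>t)\,dt$, which gives the first bound. If $h_{\{c\}}(x)>0$ then $|x|>|c|/2$, so the second bound follows from \eqref{envelope} and the first. Finally $h_C\le\sum_{c\in C}(h_{\{c\}})_+$.
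\end{proof}

\begin{lemma}\label{suff}
Assume $(F)$. Then $\CC_k(\mu)$ is nonempty and compact. The sample centres are strongly consistent if $\lim_{u\to\infty}\limsup_n\tau(\mu_n,u)=0$ almost surely. They are weakly consistent if
\begin{equation}\label{tight}
\lim_{u\to\infty}\limsup_nP\big(\tau(\mu_n,u)>\eps\big)=0\qquad\text{for every }\eps>0.
\end{equation}
\end{lemma}

\begin{proof}
We first prove a deterministic claim. Let $\nu_n\to\mu$ weakly, with $\lim_u\limsup_n\tau(\nu_n,u)=0$. Let $D_n$ be sets of at most $k$ points with $B(D_n,\nu_n)\ge B_k(\nu_n)-o(1)$. We claim that every subsequence of $D_n$ has a further subsequence converging to a member of $\CC_k(\mu)$.

By Lemma \ref{far} the moments of order $p-1$ converge. So \eqref{ULLN} holds, and $\liminf B_k(\nu_n)\ge B_k(\mu)$. Pass to a subsequence along which each centre is bounded or tends to infinity, and let $D_n'$ consist of the bounded ones. If $D_n'$ were empty, the positive part of $h_{D_n}$ would have integral tending to $0$ by Lemma \ref{far}, and the negative part would have integral tending to $\infty$. This contradicts $B_k(\nu_n)\ge0$. So there is a point $c_n'\in D_n'$, and
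\[
0\le h_{D_n}(x)-h_{D_n'}(x)\le\sum_{c\in D_n\setminus D_n'}\big(\rho(x,c_n')^p-\rho(x,c)^p\big)_+ .
\]
Lemma \ref{far}, applied with the bounded points $c_n'$ as origin, shows that the $\nu_n$-integral of the right side tends to zero. By \eqref{ULLN}, $B(D_n',\mu)\to B_k(\mu)$.

Every member of $\CC_k(\mu)$ has exactly $k$ points, because by $A2$ a smaller set is strictly improved by adding a point of the support. If closed balls are compact, a subsequence of $D_n'$ converges to an optimal set. That set has $k$ points, so $D_n'=D_n$, and the claim follows.

In a Hilbert space, arrange that the points $c_{n,l}$ of $D_n'$ converge weakly to points $c_l$ and that $\rho(c_{n,l},c_l)\to d_l$. Then
\[
\rho(x,D_n')^2\to\min_l\big(\rho(x,c_l)^2+d_l^2\big)\ge\min_l\rho(x,c_l)^2 .
\]
By dominated convergence the set of the $c_l$ is optimal, and equality holds for $\mu$-almost every $x$. Therefore $\{c_l:d_l=0\}$ is also optimal, and so has $k$ points. Hence $D_n'=D_n$ and the convergence is in norm. This proves the claim.

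Taking $\nu_n=\mu$ gives the first assertion of the lemma, and taking $\nu_n=\mu_n$ gives the second. For the third, \eqref{tight}, $(F)$ and the ergodic Glivenko--Cantelli theorem give
\begin{equation}\label{WGC}
\sup_{t>0}\,t\,|G_n(t)-G(t)|\to0\qquad\text{in probability}.
\end{equation}
Every subsequence has a further one along which this holds almost surely, and the claim applies along it.
\end{proof}

For independent data, weighted Glivenko--Cantelli theorems such as \eqref{WGC} are classical; see \cite{W}. The next lemma is used for the converse statements. Put
\[
M_n=\max_x|x|^p\mu_n(\{x\})\ \ge\ \frac1n\max_{i\le n}\xi_i .
\]

\begin{lemma}\label{nec}
We have
\begin{equation}\label{sandwich}
M_n\le B(C_n,\mu_n)\le\frac{pR_n}{n}\sum_{i\le n}|X_i|^{p-1}.
\end{equation}
If $E|X_0|^{p-1}<\infty$ and $R_n$ is bounded in probability, then $M_n$ is bounded in probability and $P(M_n>B_k(\mu)+1)\to0$.
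\end{lemma}

\begin{proof}
Since $k\ge2$, the set $\{o,x\}$ is admissible. The function $h_{\{o,x\}}$ is nonnegative and equals $|x|^p$ at $x$, which gives the first inequality. The second follows from \eqref{envelope}, and the two together give the boundedness of $M_n$. By \eqref{ULLN}, $P(R_n\le R,\ B(C_n,\mu_n)>B_k(\mu)+1)\to0$ for every $R$, which gives the last assertion.
\end{proof}

The last lemma records two properties of rare events under $\phi$-mixing. The doubling argument in its proof is Ibragimov's \cite{I75}.

\begin{lemma}\label{phi}
Suppose $\phi_m\le1/256$.
\begin{enumerate}[(i)]
\item For finitely many events $A_i\in\sigma(X_i)$,
\[
P\Big(\bigcup A_i\Big)\ge\min\Big\{\frac14,\ \frac1{2m}\sum P(A_i)\Big\}.
\]
\item If $|f|\le1$ and $P(f(X_0)\ne0)\le q$, then the standard deviation $\sigma(n)$ of $\sum_{i\le n}f(X_i)$ satisfies
\[
\sigma(n)\le K_m\big[(nq)^{1/2}+(nq)^{3/5}\big],
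\]
where $K_m$ depends only on $m$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Suppose the union has probability $u\le1/4$. Within one residue class modulo $m$, decompose according to the last event that occurs. This gives
\[
u\ge\sum P(A_i)(1-u-\phi_m)\ge\tfrac12\sum P(A_i),
\]
where the sums run over that class. Now add over the $m$ classes.

(ii) Let $N$ count the $i\le n$ with $f(X_i)\ne0$, and suppose first that $nq\le1/4$. Given the time of the $j$th such index, the probability of another one at least $m$ steps later and not after time $n$ is at most $\phi_m+nq\le1/2$. Hence $P(N\ge1+rm)\le2^{-r}nq$ for $r\ge0$, and $\sigma(n)^2\le EN^2=O(nq)$.

For any $n$, shift the second half of a sum of length $2n$ by $m$ steps. By Theorem \ref{Ib} the two halves then have correlation at most $1/8$, so
\[
\sigma(2n)\le\tfrac32\sigma(n)+2m .
\]
Let $n_0=\max(1,\lfloor1/(4q)\rfloor)\ge1/(8q)$. Then $\sigma(n)=O(1)$ for $n\le n_0$, and $\sigma(2^rn_0)=O((3/2)^r)$. The function $\sigma$ is subadditive and $\log_2(3/2)<3/5$. The binary expansion of $\lfloor n/n_0\rfloor$ therefore gives $\sigma(n)=O((nq)^{3/5})$ when $nq>1/4$.
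\end{proof}

\section{Asymptotics}\label{asymptotics}

\subsection{Consistency under $\phi$-mixing}

The first theorem covers independent and $m$-dependent sequences. The implication from $(V)$ to strong consistency is Pollard's, and is included for completeness.

\begin{theorem}\label{main1}
Assume $A1$--$A3$ and $\phi_m\to0$.
\begin{enumerate}[(i)]
\item If $(F)$ holds, the sample centres are weakly consistent. Otherwise $R_n$ is not bounded in probability.
\item If $(V)$ holds, the sample centres are strongly consistent. Otherwise $\limsup_nR_n=\infty$ almost surely.
\end{enumerate}
\end{theorem}

\begin{proof}
Fix $m$ as in Lemma \ref{phi}.

\emph{Sufficiency.} We have $\tau(\mu_n,u)\le n^{-1}\sum_{i\le n}\xi_i\I_{\xi_i>u}$. So under $(V)$ the ergodic theorem and Lemma \ref{suff} give strong consistency. This step uses only $A1$--$A3$.

Now assume $(F)$, and let $u$ be a power of $2$ with $\delta=\tau(\mu,u)\le1$. For $u\le t\le n$, Lemma \ref{phi}(ii) with $q=\delta/t$ gives
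\begin{equation}\label{level}
E\,t|G_n(t)-G(t)|\le2K_m\sqrt\delta\,(t/n)^{2/5}.
\end{equation}
The sum of these bounds over the powers of $2$ in $[u,n]$ is $O(\sqrt\delta)$. Moreover $tG_n(t)\le2\cdot2^jG_n(2^j)$ for $2^j\le t<2^{j+1}$, and $P(G_n(n)>0)\le nG(n)\to0$. This proves \eqref{tight}.

\emph{Necessity when $E|X_0|^{p-1}<\infty$.} Suppose $R_n$ is bounded in probability. By Lemma \ref{nec} there is a $K$ with $P(\max_{i\le n}\xi_i>Kn)<1/4$ for all $n$. By Lemma \ref{phi}(i), $nG(Kn)$ is bounded. Hence $\tau(\mu,0)<\infty$, and $B_k(\mu)<\infty$ by Lemma \ref{far}. Repeat the argument with $K=B_k(\mu)+1$. The probability now tends to zero, so $nG(Kn)\to0$. This is $(F)$.

If $(V)$ fails, then $\sum_nP(\xi_n>Kn)=\infty$ for every $K$. By Lemma \ref{phi}(i), infinitely many of these events occur with probability at least $1/4$, and by tail triviality with probability one. Thus $\limsup M_n=\infty$ almost surely, and \eqref{sandwich} gives $\limsup R_n=\infty$.

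\emph{Necessity when $E|X_0|^{p-1}=\infty$.} Here $p>1$, both $(F)$ and $(V)$ fail, and the function $v(t)=t^{p-1/2}P(|X_0|>t)$ is unbounded. Choose a sequence $t\to\infty$ along which $v(t)\to\infty$ and $v\le2v(t)$ on $[0,t]$. Then
\[
E[|X_0|^{p-1};\ |X_0|\le t]\le1+2(p-1)v(t)\int_1^\infty s^{-3/2}ds=O(v(t)).
\]
Take $n=\lceil1/P(|X_0|>t)\rceil$, so that $nv(t)\le2t^{p-1/2}$. The observations with $|X_i|\le t$ then contribute $o_p(t^p)$ to $\sum_{i\le n}|X_i|^{p-1}$. The number $N$ of remaining observations has mean at most $2$, and $P(N\ge1)\ge c=\min\{1/4,1/(2m)\}$. On the event $\{N\ge1\}$,
\[
Q_n:=\frac{\sum_{i\le n}|X_i|^{p-1}}{\max_{i\le n}\xi_i}\le o_p(1)+\frac Nt=o_p(1).
\]
By \eqref{sandwich}, $R_n\ge1/(pQ_n)$, so $R_n$ is not bounded in probability. Also $P(\liminf Q_n=0)\ge c$. The numerator and denominator of $Q_n$ tend to infinity almost surely, so this is a tail event up to a null set. It therefore has probability one.
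\end{proof}

\subsection{Consistency under $\beta$-mixing}

Under $\phi$-mixing a large value cannot persist for long. Under $\beta$-mixing it can, provided it is rare. A value with $\xi=t$ that persists for about $n/t$ steps attracts a centre as strongly as a single value with $\xi=n$. The rate $b$ permits such episodes up to length about $\ell_n$, which explains the range of levels in $(M_b)$.

\begin{theorem}\label{main2}
Assume $A1$ and $A2$, and let $b$ be any rate. The following are equivalent.
\begin{enumerate}[(a)]
\item Condition $(M_b)$ holds.
\item The sample centres are weakly consistent for every stationary sequence with marginal $\mu$ and $\alpha_m\le b_m$ for all $m\ge1$.
\item $R_n$ is bounded in probability for every stationary sequence with marginal $\mu$ and $\beta_m\le b_m$ for all $m\ge1$.
\end{enumerate}
\end{theorem}

\begin{proof}
Clearly (b) implies (c).

\emph{(a) implies (b).} Condition $(F)$ holds, and we verify \eqref{tight}. Fix an integer $K\ge2$, and put $\ell=K\ell_n$ and $s=n/\ell$. Then $s\to\infty$ and $sb_\ell\le1/K$.

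For the levels above $s$ we use
\[
\tau(\mu_n,s)\le\frac1n\sum_{i\le n}\xi_i\I_{\xi_i>s}.
\]
The right side tends to zero in probability, because $nG(n)\to0$ and
\[
E[\xi;\ s<\xi\le n]\le KsG(s)+E[\xi;\ n/(2\ell_n)<\xi\le n]\to0 .
\]

For a level $t\le s$ write
\[
\I_{\xi_i>t}-G(t)=\big[\I_{\xi_i>t}-P(\xi_i>t\,|\,\FF_{i-\ell})\big]+\big[P(\xi_i>t\,|\,\FF_{i-\ell})-G(t)\big].
\]
The first brackets have second moment at most $G(t)$, and they are orthogonal at lags of $\ell$ or more. The second bracket has $L^1$ norm at most $2\alpha_\ell$. Therefore
\[
E\,t|G_n(t)-G(t)|\le\sqrt{2\,(t/s)\,tG(t)}+2tb_\ell .
\]
Let $u$ be a power of $2$. The sum of these bounds over the powers of $2$ in $[u,s]$ is at most $5\sqrt{\tau(\mu,u)}+4/K$. The levels in between are handled by monotonicity, as in Theorem \ref{main1}. Letting $n$, then $u$, then $K$ tend to infinity gives \eqref{tight}.

\emph{(c) implies (a).} Suppose $(M_b)$ fails. If $(F)$ also fails, the independent sequence violates (c) by Theorem \ref{main1}. So assume $(F)$. We construct a sequence which holds large values for a long time, a device also used in \cite{DMR}.

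Put $K=2B_k(\mu)+4$. By $(F)$, $E[\xi;\ n/(2\ell_n)<\xi\le Kn/\ell_n]\to0$. Hence there are $c>0$ and $n_j\to\infty$ such that, with $l_j=\ell_{n_j}$,
\[
A_j=\{x:\ Kn_j/l_j<|x|^p\le n_j\}\qquad\text{satisfies}\qquad\int_{A_j}|x|^pd\mu\ge c .
\]
In particular $l_j>K\ge4$. Since $n_j/l_j\to\infty$ and $(F)$ holds, we may thin the sequence so that the sets $A_j$, $j\ge1$, are disjoint and
\begin{equation}\label{thin}
l_j\le n_j/2,\qquad\mu(A_j)\le2^{-j-2}\,l_j/n_j .
\end{equation}
Let $A=\bigcup A_j$, so that $\mu(A)\le1/8$. For $x\in A_j$ put $L(x)=\lceil Kn_j/|x|^p\rceil$. Then $L(x)\le l_j$ and $L(x)\le2Kn_j/|x|^p$.

Independently at each time $i\in\mathbb Z$, place a \emph{seed} with value in $dx$ with probability $\I_A(x)\mu(dx)/L(x)$, and no seed with the remaining probability. A seed $x$ placed at time $i$ \emph{covers} the times $i,\dots,i+L(x)-1$. At a covered time let $X_i$ be the value of the most recent seed covering it. The mean measure of the seeds covering a given time is the restriction of $\mu$ to $A$. Hence
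\[
\mu^0=P(0\text{ is covered},\ X_0\in\cdot\,)\le\mu .
\]
At the uncovered times use independent draws from the law proportional to $\mu-\mu^0$. The resulting sequence is stationary with marginal $\mu$.

We check the mixing rate. Recompute $(X_i)_{i\ge m}$ after deleting the seeds placed at times $\le0$. The result is independent of $\FF_0$. It differs from the original only if a deleted seed covers time $m$, which has probability at most $\mu(x\in A:L(x)>m)$. Therefore
\[
\beta_m\le2\sum_{j:\ l_j>m}\mu(A_j).
\]
If $l_j>m$, the minimality of $l_j$ gives $b_m\ge b_{l_j-1}>(l_j-1)/n_j\ge l_j/(2n_j)$. With \eqref{thin} this yields $\beta_m\le b_m$.

A seed with value in $A_j$ is placed at a given time with probability at least $c/(2Kn_j)$. So the probability that one is placed during $[1,n_j/2]$ is bounded away from zero. Condition on the time and the value $x$ of the first such seed. It covers $L(x)$ times, all in $[1,n_j]$. Each of them is covered by a later seed with conditional probability at most $\mu(A)\le1/8$. By Markov's inequality, with conditional probability at least $3/4$ the value $x$ appears at half or more of these times. In that case
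\[
M_{n_j}\ge\frac{|x|^pL(x)}{2n_j}\ge\frac K2>B_k(\mu)+1 .
\]
By Lemma \ref{nec}, $R_n$ is not bounded in probability.
\end{proof}

\begin{corollary}\label{rates}
Assume $A1$ and $A2$, and consider stationary sequences with marginal $\mu$. Weak consistency holds
\begin{enumerate}[(i)]
\item for all those with geometrically decaying $\beta_m$ if and only if
\[
E[|X_0|^p;\ t<|X_0|\le t\log t]\to0;
\]
\item for all those with $\beta_m=o(m^{-r})$, where $r>0$ is given, if and only if
\[
E[|X_0|^p;\ t<|X_0|\le t^2]\to0;
\]
\item for all those with $\beta_m\to0$ if and only if $(V)$ holds.
\end{enumerate}
Strong consistency holds throughout any one of these classes if and only if $(V)$ holds.
\end{corollary}

\begin{proof}
A geometric rate has $\ell_n\asymp\log n$, and a rate $b_m=Km^{-r}$ has $\ell_n\asymp n^{1/(1+r)}$. In either case every range of levels in $(M_b)$ is covered by a bounded number of the displayed ranges, and conversely. This gives (i). It also gives (ii), because that class contains the sequences with $\beta_m\le m^{-2r}$, and each of its members has $\beta_m\le Km^{-r}$ for some $K$.

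We saw that $(V)$ gives strong consistency for every ergodic sequence. If $(V)$ fails, choose increasing $n_j$ with $E[\xi;\ j<\xi\le n_j]\ge1$, and a rate with $b_{n_j}\ge1/j$. Then $\ell_{n_j}\ge n_j/j$, so $(M_b)$ fails. This proves (iii). The last assertion follows from Theorem \ref{main1}, since each class contains the independent sequence.
\end{proof}

For an individual $\beta$-mixing sequence, $(V)$ is not necessary for strong consistency. The next theorem says exactly how far it can be relaxed.

\begin{theorem}\label{main3}
Assume $A1$ and $A2$. If $(F)$ holds, some stationary $\beta$-mixing sequence with marginal $\mu$ has strongly consistent sample centres. If $S=\R^d$ and $(F)$ fails, no stationary ergodic sequence with marginal $\mu$ does.
\end{theorem}

\begin{proof}
Assume $(F)$. Choose $0<t_1<t_2<\cdots\to\infty$ with $G(t_1)<1$ and $tG(t)\le4^{-j}$ for $t\ge t_j$. Let $A_0=\{|x|^p\le t_1\}$ and $A_j=\{t_j<|x|^p\le t_{j+1}\}$, discarding null sets. Put $L_0=1$ and $L_j=\lceil4^jt_{j+1}\mu(A_j)\rceil$. Cut $\mu(\cdot\,|A_j)$ into $L_j$ strata of equal mass, ordered by $|x|$, splitting ties if necessary. A \emph{word of type $j$} lists one independent draw from each stratum.

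Concatenate independent words, type $j$ having probability proportional to $\mu(A_j)/L_j$. The mean length is finite, so there is a stationary version. In it, words of type $j$ start at rate $\mu(A_j)/L_j$, and the marginal is $\mu$. The current word and the position within it form a positive Harris recurrent Markov chain, which is aperiodic because $L_0=1$. Hence the sequence is $\beta$-mixing \cite{Br}.

For $j\ge1$ and $t_j\le t\le t_{j+1}$, the number of entries with $|x|^p>t$ in a word of type $j$ is at most
\[
L_j\,\mu(|x|^p>t\,|\,A_j)+1\le4^jt_{j+1}G(t)+2\le3t_{j+1}/t .
\]
The final bound remains true for $t<t_j$, and the number is zero for $t\ge t_{j+1}$. Let $N_j(n)$ count the words of type $j$ starting in $[1,n]$. Their rate is at most $4^{-j}/t_{j+1}$, so the maximal ergodic inequality gives
\[
P\Big(\sup_nt_{j+1}N_j(n)/n>2^{-j}\Big)\le2^{-j}.
\]
The word containing time $0$ affects only a bounded range of levels. By the Borel--Cantelli lemma, almost surely $\sup_n\tau(\mu_n,t_i)\le3\sum_{j\ge i}2^{-j}$ for all large $i$. Lemma \ref{suff} gives strong consistency.

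For the second assertion we use Ornstein's reverse maximal inequality \cite{O}: for a Borel set $D$ and $0<\lambda<1$,
\begin{equation}\label{reverse}
P\Big(\sup_n\mu_n(D)>\lambda\Big)\ge\min\{1,\ \mu(D)/(2\lambda)\}.
\end{equation}
To see this, call a time good if the frequency of visits to $D$ exceeds $\lambda$ on some interval starting there. Every visit occurs at a good time. If the left side of \eqref{reverse} is less than one, the good times form finite runs, by ergodicity. A run of length $L$ follows a time that is not good, so it contains at most $\lambda(L+1)\le2\lambda L$ visits. The ergodic theorem gives \eqref{reverse}.

Suppose now that the centres are strongly consistent, so that $B_k(\mu)<\infty$, and that $(F)$ fails. Then $r^p\mu(r<|x|\le2r)$ is bounded away from zero along some sequence $r\to\infty$. Cover the annulus by a bounded number of balls of radius $r/4$. One of them, with centre $c_r$, meets the annulus in a set $D_r$ with $r^p\mu(D_r)$ bounded away from zero. Using the centres $\{o,c_r\}$ we get $B_k(\mu_n)\ge r^p\mu_n(D_r)/2$.

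Apply \eqref{reverse} to $D_r$ with $\lambda=2(B_k(\mu)+1)r^{-p}$. With positive probability the event in \eqref{reverse} occurs for infinitely many $r$. The corresponding sample sizes tend to infinity, because the sets $D_r$ recede. So with positive probability $B_k(\mu_n)>B_k(\mu)+1$ infinitely often. By \eqref{ULLN} this contradicts the almost sure boundedness of $R_n$.
\end{proof}

\subsection{The limit law at the boundary}

In this subsection $S=\R^d$, $o=0$ and $p=2$. We consider tails of order exactly $t^{-2}$, under the following assumption.
\begin{description}
\item[$A4$] As $r\to\infty$, $r^2\mu(r\,\cdot)$ converges vaguely on $\R^d\setminus\{0\}$ to a nonzero Radon measure $\Lambda$. The sequence is $\phi$-mixing, and $\Pi_n=\sum_{i\le n}\delta_{X_i/\sqrt n}$ converges in law to the Poisson process $\Pi$ with mean measure $\Lambda$.
\end{description}
For independent data the second sentence follows from the first \cite{Re}. For dependent data it says that extreme values do not come in groups. In polar coordinates $\Lambda$ is the product of $2s^{-3}ds$ and a finite measure on the sphere. Also $\tau(\mu,0)<\infty$, so every $B_j(\mu)$ is finite.

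For a finite, possibly empty, set $Z\subset\R^d\setminus\{0\}$ put
\[
g_Z(x)=h_{Z\cup\{0\}}(x)=\max_{z\in Z\cup\{0\}}\big(2\langle z,x\rangle-|z|^2\big),\qquad H(Z,\nu)=\int g_Z\,d\nu .
\]
Split the sample centres into $C_n'=\{c\in C_n:|c|\le n^{1/4}\}$ and $C_n''=C_n\setminus C_n'$.

\begin{theorem}\label{main4}
Assume $A2$--$A4$. Almost surely the maximum of
\begin{equation}\label{limitproblem}
B(C,\mu)+H(Z,\Pi)\qquad\text{over }C\ne\emptyset,\quad\#C+\#Z\le k,
\end{equation}
is attained, and all maximizers have the same component $Z=Z^*$. With $J=\#Z^*$,
\[
\big(\#C_n'',\ C_n''/\sqrt n,\ B_k(\mu_n)\big)\Rightarrow\big(J,\ Z^*,\ B_{k-J}(\mu)+H(Z^*,\Pi)\big).
\]
The set $C_n'$ is bounded in probability, and its distance to $\CC_{k-\#C_n''}(\mu)$ tends to zero in probability.
\end{theorem}

Since $H(rZ,\Lambda)=H(Z,\Lambda)$ for all $r>0$, a centre can earn a gain of order one at every scale between $1$ and $\sqrt n$. The main point of the proof is that these intermediate scales are never used.

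\begin{proof}
\emph{The sample at intermediate scales.} Let $\nu_{n,r}=r^2\mu_n(r\,\cdot)$, so that $\nu_{n,\sqrt n}=\Pi_n$. Since $tG(t)$ is bounded, Lemma \ref{phi}(ii) gives \eqref{level} for $1\le t\le n$, with a constant in place of $\sqrt\delta$. The number of $i\le n$ with $\xi_i>n$ is bounded in probability, and so is $\max_{i\le n}\xi_i/n$. Hence $\tau_n=\tau(\mu_n,0)$ is bounded in probability.

Let $f$ be Lipschitz with compact support in $\R^d\setminus\{0\}$. By Lemma \ref{phi}(ii), $\int f\,d\nu_{n,r}$ has standard deviation $O((r^2/n)^{2/5})$ for $1\le r\le\sqrt n$. For fixed $\eta>0$, the sum of these bounds over the grid $r=(1+\eta)^j\le\delta\sqrt n$ is $O(\delta^{4/5})$. Between neighbouring grid points the integral changes by $O(\eta\tau_n)$. Its mean tends to $\int f\,d\Lambda$ as $r\to\infty$. Consequently
\[
\Delta_n(f,\delta)=\sup_{1/\delta\le r\le\delta\sqrt n}\Big|\int f\,d\nu_{n,r}-\int f\,d\Lambda\Big|
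\]
satisfies $\lim_{\delta\to0}\limsup_nP(\Delta_n(f,\delta)>\eps)=0$ for every $\eps>0$.

Consider jointly $\Pi_n$, $\tau_n$, the Wasserstein distance $W_1(\mu_n,\mu)$, and the variables $\Delta_n(f,1/j)\wedge1$, where $j\ge1$ and $f$ runs through a countable convergence determining family. By the theorems of Prohorov and Skorokhod, every subsequence has a further one along which the samples can be realized on one probability space so that all these variables converge almost surely. The limit of $\Delta_n(f,1/j)\wedge1$ decreases to zero as $j\to\infty$. Thus, almost surely,
\begin{equation}\label{good}
\begin{gathered}
W_1(\mu_n,\mu)\to0,\qquad\Pi_n\to\Pi,\qquad\sup_n\tau_n<\infty,\\
\nu_{n,r_n}\to\Lambda\quad\text{for every sequence }1\ll r_n\ll\sqrt n .
\end{gathered}
\end{equation}
It suffices to prove the stated convergences almost surely in this realization.

\emph{Separation of scales.} This step is in the spirit of concentration--compactness \cite{L}. Consider sets
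\begin{equation}\label{profile}
D_n=C_n^0\cup r_n^1U_n^1\cup\dots\cup r_n^qU_n^q\cup\sqrt n\,Z_n,\qquad1\ll r_n^1\ll\dots\ll r_n^q\ll\sqrt n ,
\end{equation}
where $C_n^0\to C\ne\emptyset$, $U_n^i\to U^i\ne\emptyset$ and $Z_n\to Z$, and the sets $U^i$ and $Z$ avoid the origin. We claim that
\begin{equation}\label{split}
B(D_n,\mu_n)\to B(C,\mu)+\sum_{i=1}^qH(U^i,\Lambda)+H(Z,\Pi).
\end{equation}
By \eqref{ULLN}, $B(C_n^0,\mu_n)\to B(C,\mu)$. Add the other groups one at a time, in order of scale. Suppose a group $rU$ is added to a set $D$ whose points have norm $O(r')$, where $r'\ll r$. The integrand increases by $(h_{rU}-h_D)_+$. Both this function and $g_{rU}=(h_{rU})_+$ vanish unless $|x|>cr$, for some $c>0$. On that region they differ by at most $|h_D(x)|=O(r'|x|)$. By Lemma \ref{far} their $\mu_n$-integrals differ by $O(\tau_nr'/r)$, which tends to zero. Finally $\int g_{rU}\,d\mu_n=H(U,\nu_{n,r})$, and $\int_{|x|>K}|x|\,d\nu_{n,r}\le2\tau_n/K$ for every $K$. So the vague convergences in \eqref{good} give \eqref{split}.

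The sample centres are means of observations, and $\max_{i\le n}|X_i|^2\le n\tau_n$. Hence $R_n=O(\sqrt n)$. The smallest norm of a centre stays bounded, because the positive part of $h_{C_n}$ has integral at most $8k\tau_n$ while $B(C_n,\mu_n)\ge0$. So every subsequence of $C_n$ has a further one of the form \eqref{profile}. Any configuration $(C,U^1,\dots,U^q,Z)$ with at most $k$ points in all is the limit of a competing sequence of that form. The limit of $C_n$ therefore maximizes the right side of \eqref{split} among all such configurations.

\emph{Intermediate scales are not used.} For each $l\in\{1,\dots,k-1\}$ such that $H(\cdot,\Lambda)$ attains its supremum over sets of at most $l$ points, fix one nonrandom maximizer $U$. Then $H(U,\Lambda)>0$. We show that almost surely
\begin{equation}\label{recurrent}
\limsup_{\eps\to0}\frac{H(\eps U,\Pi)-H(U,\Lambda)}{\eps}=+\infty,
\end{equation}
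where $\eps$ runs through the reciprocals of the integers. By scale invariance the quotient equals $\int f_\eps\,d(\Pi-\Lambda)$, with
\[
f_\eps(x)=\max_{u\in U}\big(2\langle u,x\rangle-\eps|u|^2\big)_+ .
\]
As $\eps\downarrow0$, $f_\eps$ increases to a function $f_0$ which is homogeneous of degree one and does not vanish $\Lambda$-almost everywhere. For each $\delta>0$ the contribution of $\{|x|>\delta\}$ stays bounded almost surely. Hence \eqref{recurrent} has probability $0$ or $1$, by Kolmogorov's zero--one law. The contribution of $\{|x|\le1\}$ is a compensated Poisson integral of a uniformly bounded function, and its variance is
\[
\int_{|x|\le1}f_\eps^2\,d\Lambda\ \uparrow\ \int_{|x|\le1}f_0^2\,d\Lambda=\mathrm{const}\cdot\int_0^1\frac{ds}s=\infty .
\]
After standardization it is therefore asymptotically normal. So \eqref{recurrent} has probability at least $1/2$, and hence probability one.

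Suppose the limit configuration of $C_n$ has $q\ge1$. Then $U^1$ maximizes $H(\cdot,\Lambda)$ among sets of at most $\#U^1$ points, and we may replace it by the fixed maximizer $U$. Only finitely many points of $\Pi$ have $g_Z>0$, and at each of them $g_{\eps U}=O(\eps)$. Thus
\[
H(Z\cup\eps U,\Pi)\ge H(Z,\Pi)+H(\eps U,\Pi)-O(\eps).
\]
By \eqref{recurrent} this exceeds $H(Z,\Pi)+H(U,\Lambda)$ for some $\eps$, which contradicts maximality. Hence $q=0$, and $(C,Z)$ maximizes \eqref{limitproblem}.

Every maximizer of \eqref{limitproblem} has exactly $k$ points, since otherwise a point of the support of $\mu$ could be added to $C$. So no centres merge in the limit, and $C\in\CC_{k-\#Z}(\mu)$.

\emph{Uniqueness of $Z^*$.} List the points of $\Pi$ as $x_i=s_i\theta_i$, with $s_1>s_2>\cdots$ and $|\theta_i|=1$. To a family of $j\le k-1$ disjoint, nonempty, finite index sets $I_1,\dots,I_j$ attach the value
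\begin{equation}\label{poly}
B_{k-j}(\mu)+\sum_{l=1}^j\frac1{\#I_l}\Big|\sum_{i\in I_l}s_i\theta_i\Big|^2 .
\end{equation}
Placing a centre at the mean of each group shows that this value is at most the maximum of \eqref{limitproblem}. Conversely, let $(C,Z)$ be a maximizer, and assign each point with $g_Z>0$ to a nearest element of $Z$. No group is empty, because all $k$ centres are needed. By optimality each element of $Z$ is the mean of its group. So this family attains the maximum in \eqref{poly}, and it determines $Z$.

Given the directions, \eqref{poly} is a polynomial in finitely many radii, and these have a joint density. There are countably many families. Hence, almost surely, two families with the same value have the same polynomial. The polynomial determines which indices are used. It also determines, for each pair with $\langle\theta_i,\theta_{i'}\rangle\ne0$, whether the two indices lie in the same group. It therefore determines a family in which no group splits into two nonempty, mutually orthogonal parts.

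An optimal family has no group which splits in this way. If it had, the term of that group in \eqref{poly} would be a weighted mean of the terms of the two parts. Keeping only the better part would give an optimal family with a different polynomial, which is impossible. So the optimal family, and with it $Z^*$, is unique.

We have shown that every subsequence of $C_n$ has a further one along which $C_n''/\sqrt n\to Z^*$, $\#C_n''=J$, and $C_n'$ converges to a member of $\CC_{k-J}(\mu)$. Together with \eqref{split} this proves the theorem.
\end{proof}

\subsection{Asymptotic normality of $\hat t_n$}

We return to $S=\R$ and $p=k=2$. The moment needed for a central limit theorem for the split point has been lowered from four to two in the works cited in the introduction. The exact requirement is $(F)$.

Suppose the population solution is a single pair $c_1<c_2$, with midpoint $t_0$. The influence function computed in \cite{B} is
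\[
\zeta(x)=\frac{x-c_1}{F(t_0)}\,\I_{x\le t_0}+\frac{x-c_2}{\bar F(t_0)}\,\I_{x>t_0}.
\]
Write $\zeta_i=\zeta(X_i)$ and $v_n=E[\zeta_0^2;\ |\zeta_0|\le\sqrt n]$.

\begin{theorem}\label{main5}
Let the $X_i$ be independent, with a finite mean and more than two support points. Suppose $\CC_2(\mu)$ consists of one pair, $F$ has a continuous density near $t_0$, and $T'(t_0)<0$. If $(F)$ holds, then
\[
\sqrt{n/v_n}\,(\hat t_n-t_0)\Rightarrow N\big(0,\ T'(t_0)^{-2}\big).
\]
If $(F)$ fails, $\hat t_n$ does not converge to $t_0$ in probability.
\end{theorem}

\begin{proof}
If $\hat t_n\to t_0$ in probability, the sample means on its two sides converge. Then $R_n$ is bounded in probability, and $(F)$ holds by Theorem \ref{main1}.

Assume $(F)$, so that $\hat t_n\to t_0$ in probability. Let $L_n(t)=\int_{x\le t}x\,dF_n$. Near $t_0$, $T_n(t)+2t$ is a smooth function of $F_n(t)$, $L_n(t)$ and the sample mean. The increments of $F_n$ and $L_n$ between $t_0$ and nearby points are empirical means over a uniformly bounded VC class. By stochastic equicontinuity, their increments between $t_0$ and $\hat t_n$ differ from the population increments by $o_p(n^{-1/2})$. Hence
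\[
0=T_n(\hat t_n)=T_n(t_0)+T'(t_0)(\hat t_n-t_0)+o_p\big(|\hat t_n-t_0|+n^{-1/2}\big).
\]
Next, since $c_1+c_2=2t_0$,
\[
T_n(t_0)=\frac{F(t_0)}{F_n(t_0)}\cdot\frac1n\sum_{i\le n}\zeta_i\I_{X_i\le t_0}+\frac{\bar F(t_0)}{\bar F_n(t_0)}\cdot\frac1n\sum_{i\le n}\zeta_i\I_{X_i>t_0}.
\]
Both averages are $o_p(1)$ and both ratios are $1+O_p(n^{-1/2})$. So $T_n(t_0)=n^{-1}\sum_{i\le n}\zeta_i+o_p(n^{-1/2})$.

The variable $\zeta_0$ is centred and nondegenerate, and $t^2P(|\zeta_0|>t)\to0$. Thus $nP(|\zeta_0|>\sqrt n)\to0$ and $\sqrt n\,E[|\zeta_0|;\ |\zeta_0|>\sqrt n]\to0$, so we may truncate at $\sqrt n$. The truncated variables satisfy Lindeberg's condition, because $v_n$ is eventually bounded away from zero and
\[
E[\zeta_0^2;\ \eps\sqrt n<|\zeta_0|\le\sqrt n]\le nP(|\zeta_0|>\eps\sqrt n)\to0 .
\]
Therefore $(nv_n)^{-1/2}\sum_{i\le n}\zeta_i\Rightarrow N(0,1)$, and the theorem follows.
\end{proof}

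\section{Examples}\label{examples}

Take $p=2$, and suppose $P(|X_0|>t)=1/(t^2L(t))$ for large $t$, where $L(t)\to\infty$. Then $(F)$ holds, and
\[
E[|X_0|^2;\ a<|X_0|\le a']=2\int_a^{a'}\frac{dt}{tL(t)}+o(1)\qquad\text{as }a\to\infty .
\]
Three choices of $L$ show that the four conditions in the introduction are distinct.
\begin{enumerate}[(i)]
\item For $L(t)=\log\log t$, every $\phi$-mixing sequence is weakly consistent, but some geometrically $\beta$-mixing sequence is not.
\item For $L(t)=\log t$, geometric mixing suffices, but no polynomial rate does.
\item For $L(t)=\log t\,\log\log t$, every polynomial rate suffices, although the variance is infinite.
\end{enumerate}

Next take independent draws from the symmetric law on $\R$ with $P(|X_0|>t)=t^{-2}$ for $t\ge1$, and $k=2$; compare \cite{BJZ}. A split whose smaller cell has mass $q\le1/2$ has gain $2/(1-q)$. So the unique solution is $\{-2,2\}$, with $B_2(\mu)=4$, while $B_1(\mu)=0$. The positive points of $\Pi$ are $(2\Gamma_i)^{-1/2}$, where the $\Gamma_i$ are the arrival times of a unit Poisson process. The best gain of a positive centre is therefore $W^2/2$, with
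\[
W=\sup_{j\ge1}\frac1{\sqrt j}\sum_{i\le j}\Gamma_i^{-1/2}.
\]
The negative points give an independent copy. By Theorem \ref{main4}, for every $\eps>0$,
\[
P\big(C_n\text{ is within }\eps\text{ of }\{-2,2\}\big)\to P\big(W\le2\sqrt2\big)^2 .
\]
The event $\{W\le2\sqrt2\}$ requires $\Gamma_1\ge1/8$. It is implied by $\{\Gamma_i\ge i/2\text{ for all }i\}$, which has probability $1/2$ \cite{Py}. So the limit lies between $1/4$ and $e^{-1/4}$.

Finally take independent draws from Student's law with two degrees of freedom, again with $k=2$. Its cross-over function vanishes identically (compare \cite{NBA}), and every split is optimal, with gain $2$. Here $H(\{u\},\Lambda)=2$ for all $u\ne0$, so \eqref{recurrent} gives $J=1$ almost surely. Although the population is indifferent between all splits, the sample separates a group of extreme observations whose size is bounded in probability.

\section{Concluding remarks}

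The consistency of $k$-means is governed by the weighted empirical tail $\sup_{t\ge u}tG_n(t)$. This quantity can be small while the sample variance diverges, and it depends on how large values are grouped in time. These two facts account for the different thresholds in Theorems \ref{main1}--\ref{main3}.

Some questions remain. Theorem \ref{main4} assumes that extremes do not come in groups; otherwise $\Pi$ should be replaced by a cluster process, and our uniqueness argument no longer applies. Theorem \ref{main5} is proved only for two clusters of independent univariate data. Proposition \ref{last} leaves the borderline ratio $\lambda=2$ undecided.

\end{document}
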